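# Consensus dichotomy without self-confidence: acyclic hierarchies and sharp bounds for recurrent inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent inequalities $x(k+1)\le W(k)x(k)$ with stochastic matrices lie behind modulus consensus in signed networks. Proskurnikov and Cao proved that on a bidirectional, infinitely jointly connected network every bounded solution reaches consensus, provided that all self-weights and all nonzero weights are at least some $\delta>0$. They left open how far this proviso can be relaxed.

We let an agent drop its self-weight whenever it exchanges opinions with one of its *superiors*, specified by a fixed digraph. For $n$ agents and nonzero weights at least $\delta$, where $\delta<1/n$, their theorem survives if and only if this digraph is acyclic. If the agents are linearly ranked, no bidirectional matrix that breaks the rule can be added. We also find the cost of the relaxation. If the acyclic digraph has $P$ directed paths, the worst-case total disagreement of a solution in $[0,1]^n$ is of exact order $\delta^{-(P-1)}$ as $\delta\to0$, and signed networks attain this order. The exponent ranges from $n-1$ to $2^n-2$. Finally, weights may be arbitrarily small as long as each agent has a uniformly positive self-weight or two-way link to a superior in an acyclic digraph. All bounded solutions then converge exactly when the network is approximately reciprocal.

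## I. Introduction

Convergence criteria for averaging over time-varying networks usually require *self-confidence*: every agent gives a uniformly positive weight to its own opinion [3]–[6]. This excludes simple behaviors, such as a client overwriting its state with that of a server. The requirement cannot just be deleted, since two agents may then swap their opinions forever.

The same restriction appears in the study of signed networks [14], [15]. Proskurnikov and Cao [1] observed that the moduli of the opinions in such a network obey a recurrent inequality, and gave conditions under which all its bounded solutions reach consensus. Their criterion for bidirectional networks [1, Theorem 3] puts no bound on the time between interactions. It does assume self-confidence and uniformly positive nonzero weights, and relaxing this assumption is posed there as an open problem.

Later work has mainly addressed reciprocity and small weights. The time-varying criteria in [2] allow delayed responses and, in some cases, small weights, but retain self-confidence. Under self-confidence, Parasnis, Franceschetti and Touri [7] showed that a uniformly positive absolute probability sequence exists exactly when the network is *approximately reciprocal*.

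For averaging *equations*, self-confidence has been replaced by balanced asymmetry [8] and by an aperiodic subgraph present at all times [9]. Neither covers the networks considered below (Section IV-C). Without self-confidence, deciding consensus under arbitrary switching is NP-hard even for bidirectional matrices [16]. The closest quantitative results are due to Chazelle [10], [11]. In particular, for self-confident bidirectional matrices with nonzero entries at least $\delta$, the nonzero entries of all products are at least $\delta^{n-1}$, and this is optimal [10, Theorem 2.5].

In this paper, self-confidence is replaced by *deference* to a superior. We prove a necessary and sufficient convergence criterion under acyclic deference (Theorem 1) and give examples showing where the relaxation has to stop (Theorem 2). We then prove bounds with matching exponents (Theorem 3), in which the number of agents in Chazelle's bound is replaced by the number of directed paths in the hierarchy. The estimates use the evolving sets of Morris and Peres [13] with a path-counting potential. The extremal examples use $n$ star networks scheduled as a recursive counter.

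## II. Problem Setup

### A. Preliminaries

Let $V=\{1,\dots,n\}$ with $n\ge2$. We write $\mathbf 1_S$ for the indicator vector of $S\subseteq V$, and put $\mathbf 1=\mathbf 1_V$ and $e_i=\mathbf 1_{\{i\}}$. Inequalities and absolute values are taken entrywise. A matrix is *stochastic* if it is nonnegative with unit row sums, and *bidirectional* if $w_{ij}>0\Leftrightarrow w_{ji}>0$.

For stochastic matrices $W(k)$, let $\Phi(m,k)=W(m-1)\cdots W(k)$ and $\Phi(k,k)=I$. The two flows across a cut are
$$a_S(k)=\sum_{i\notin S,\ j\in S}w_{ij}(k),\qquad b_S(k)=\sum_{i\in S,\ j\notin S}w_{ij}(k).$$

### B. Recurrent inequalities and deference

We study the inequality
$$x(k+1)\le W(k)x(k),\qquad k=0,1,\dots\tag{1}$$

**Definition 1** ([1]). Inequality (1) is *dichotomic* if every bounded solution converges. It is *consensus dichotomic* if, in addition, every such limit is a multiple of $\mathbf 1$.

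Fix a digraph $\mathcal D$ on $V$ without self-loops. If it has an arc $i\to j$, we call $j$ a *superior* of $i$ and $i$ a *subordinate* of $j$. This digraph does not restrict who may communicate. The *linear ranking* is the digraph in which $i\to j$ if and only if $i<j$.

**Assumption 1** (Deference). There is $\gamma\in(0,1/2]$ such that, for all $i$ and $k$, either $w_{ii}(k)\ge\gamma$, or $i$ has a superior $j$ with $w_{ij}(k)\ge\gamma$ and $w_{ji}(k)\ge\gamma$.

Both the alternative and the superior may change with $k$.

**Assumption 2** (Approximate reciprocity [7]). There are $K\ge1$ and $\beta\ge0$ such that
$$\sum_{t=k}^m b_S(t)\le K\sum_{t=k}^m a_S(t)+\beta\qquad\text{for all } S\subseteq V,\ m\ge k\ge0 .$$

**Assumption 3** (Infinite joint strong connectivity). The arcs $(i,j)$ with $\sum_k w_{ij}(k)=\infty$ form a strongly connected graph on $V$.

The sharp bounds concern the following special case. **Throughout the paper, $0<\delta<1/n$.** Let $\mathcal W(\mathcal D,\delta)$ consist of the bidirectional stochastic matrices whose nonzero entries are at least $\delta$ and which obey, for every $i$, the rule
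$$w_{ii}=0\ \Longrightarrow\ w_{ij}>0\ \text{ for some superior } j \text{ of } i.\tag{2}$$
Every sequence in this class satisfies Assumptions 1 and 2 with $\gamma=\delta$, $K=1/\delta$ and $\beta=0$. In these terms, [1, Theorem 3] says that if $\mathcal D$ has no arcs, Assumption 3 implies consensus dichotomy for sequences in $\mathcal W(\mathcal D,\delta)$.

For acyclic $\mathcal D$, let $p_j$ be the number of directed paths ending at $j$, including the path of length zero. Thus
$$p_j=1+\sum_{i\to j}p_i .\tag{3}$$
We put $p(S)=\sum_{j\in S}p_j$ and write $P=p(V)$ for the total number of paths.

## III. Main Results

The proofs are collected in the Appendix.

### A. A dichotomy criterion without self-confidence

**Theorem 1.** *Let $\mathcal D$ be acyclic and let Assumption 1 hold. Then (1) is dichotomic if and only if Assumption 2 holds. It is consensus dichotomic if and only if Assumptions 2 and 3 hold. Under Assumption 2, every solution with values in $[0,1]^n$ satisfies*
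$$\sum_{k\ge0}\|x(k+1)-x(k)\|_1\le n^2(P+2)\,q^{-(P-1)},\qquad q=\frac{\gamma^{2\beta+4}}{2Kn}.\tag{4}$$

This relaxes both parts of the assumption in [1]. Under the linear ranking, up to $n-1$ diagonal entries may vanish at once, and the weights not mentioned in Assumption 1 may be arbitrarily small. When $\mathcal D$ has no arcs, the criterion is the counterpart for inequalities of [7, Theorems 1 and 2].

**Remark 1.** Both directions of the link in Assumption 1 are needed. Let $n=3$ and let $\mathcal D$ have the arcs $1\to3$ and $2\to3$. Consider
$$W'=\begin{pmatrix}0&0&1\\ \frac12&0&\frac12\\ 0&\frac12&\frac12\end{pmatrix},\qquad W''=\begin{pmatrix}0&1&0\\ 0&0&1\\ \frac13&\frac13&\frac13\end{pmatrix}.$$
In $W'$ both subordinates listen to agent 3, and in $W''$ agent 3 listens to both of them. Alternate either matrix with its copy in which agents 1 and 2 are interchanged. All graphs are strongly connected, so Assumptions 2 and 3 hold. Yet (1) has the periodic solution $-e_1,-e_2,\dots$ in the first case and $-\mathbf 1_{\{1,3\}},-\mathbf 1_{\{2,3\}},\dots$ in the second.

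### B. The limits of the relaxation

Call a set of stochastic matrices *admissible* if (1) is consensus dichotomic for every sequence in this set that satisfies Assumption 3.

**Theorem 2.**

1. *The class $\mathcal W(\mathcal D,\delta)$ is admissible if and only if $\mathcal D$ is acyclic.*
2. *Let $\mathcal D$ be the linear ranking and let $W_*$ be any bidirectional stochastic matrix. Then $\mathcal W(\mathcal D,\delta)\cup\{W_*\}$ is admissible if and only if $W_*$ obeys (2).*

The linear ranking therefore gives a maximal family of bidirectional zero patterns to which [1, Theorem 3] extends.

### C. The cost of deference

We measure the *total disagreement* of a solution by
$$\mathcal E(x)=\sum_{k\ge0}\ \max_{i,j:\ w_{ij}(k)>0}|x_i(k)-x_j(k)|.$$
Up to a factor of at most $n^2$, this is the total 1-energy of [10].

**Theorem 3.** *Let $\mathcal D$ be acyclic and consider sequences in $\mathcal W(\mathcal D,\delta)$, with no connectivity assumption.*

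1. *Column $i$ of every product $\Phi(m,k)$ is nonzero, and its nonzero entries are at least $\delta^{P-p_i}$. For each $i$ there is a product whose $i$th column sums to at most $(2\delta)^{P-p_i}$.*
2. *The supremum over all sequences and all solutions of (1) with values in $[0,1]^n$ satisfies*
$$\tfrac16\,(2\delta)^{-(P-1)}\ \le\ \sup\mathcal E(x)\ \le\ n(P+1)\,\delta^{-(P-1)} .\tag{5}$$
*The lower bound holds already for a periodic sequence in which every graph is a spanning star, apart from self-loops.*
3. *Solutions of the equation $x(k+1)=W(k)x(k)$ with values in $[0,1]^n$ satisfy $\mathcal E(x)\le\lfloor P/2\rfloor\,\delta^{-\lfloor P/2\rfloor}$.*

Under Assumption 3, $\Phi(m,0)$ tends to a matrix $\mathbf 1\pi^\top$, where $\pi_i$ is the social power of agent $i$. By statement 1, the infimum of $\pi_i$ has order $\delta^{P-p_i}$ as $\delta\to0$. The exponent counts the paths that do not end at $i$. Statement 3 shows that for $P\ge3$ the order in (5) cannot be reached by solutions of the equation.

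For the linear ranking, $p_j=2^{j-1}$ and $P-p_1=2^n-2$. No family that guarantees dichotomy has a larger exponent, even if it contains directed graphs.

**Proposition 1.** *Let $\mathcal W$ be a set of stochastic matrices with nonzero entries at least $\delta$. If (1) is dichotomic for every sequence in $\mathcal W$, then the nonzero entries of all products are at least $\delta^{2^n-2}$.*

The proof counts supports, an idea that goes back to Cohen and Sellers [12]. They obtained the same number $2^n-2$ as the sharp length at which all products from an eventually positive set of matrices become positive.

## IV. Examples and Applications

### A. Modulus consensus in the Altafini model

As in [1], consider
$$\xi(k+1)=A(k)\xi(k),\tag{6}$$
where $W(k)=|A(k)|$ is stochastic and $a_{ii}(k)\ge0$. The signs of $a_{ij}(k)$ and $a_{ji}(k)$ need not agree. *Modulus consensus* means that, for every $\xi(0)$, the numbers $|\xi_i(k)|$ have a common limit. The vector $|\xi(k)|$ is a bounded solution of (1), so the positive results above apply to it. Our counterexamples are also of this form.

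**Theorem 4.**

1. *If $\mathcal D$ is acyclic and $|A(k)|$ satisfies Assumptions 1–3, then (6) reaches modulus consensus.*
2. *In each non-admissible case of Theorem 2, modulus consensus fails for some system (6) such that $|A(k)|$ lies in the given set and satisfies Assumption 3.*
3. *For acyclic $\mathcal D$, there is a $P$-periodic system (6) on spanning stars, with $|A(k)|\in\mathcal W(\mathcal D,\delta)$ and one negative entry per period, whose solution from $\xi(0)=\mathbf 1$ has the following property. Some agent $i$ satisfies*
$$|\xi_l(rP+1)|-|\xi_i(rP+1)|\ge\tfrac12$$
*for all $l\ne i$ and all integers $0\le r\le\frac13(2\delta)^{-(P-1)}$.*

### B. Particular hierarchies

| Digraph $\mathcal D$ | Exponent $P-1$ |
|---|---|
| No arcs | $n-1$ |
| $c$ servers, each superior to all $n-c$ clients | $n-1+c(n-c)$ |
| Path $1\to2\to\dots\to n$ | $n(n+1)/2-1$ |
| Linear ranking | $2^n-2$ |

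The last class contains the following protocol on undirected graphs. Each agent takes the mean of its neighbors' opinions, and includes its own opinion only if no neighbor has a larger index. By Theorem 1, this protocol reaches consensus whenever the edges that occur infinitely often form a connected graph.

The cost can be reduced by limiting how many agents defer to one superior at a time.

**Corollary 1.** *Let $\mathcal D$ be acyclic and $d\ge1$ an integer. Keep only those matrices of $\mathcal W(\mathcal D,\delta)$ for which the agents with zero self-weight can be assigned to adjacent superiors, at most $d$ to each. Theorem 3 holds for this subclass if the sum in (3) is replaced by the sum of its $d$ largest terms (all terms, if there are fewer), with $P=\sum_jp_j$.*

For the linear ranking, the exponent becomes $n(n+1)/2-1$ when $d=1$. When $d=2$ it becomes $F_{n+4}-n-4$, where $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.

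### C. The extremal matrices

For $j\in V$, define a stochastic matrix $T_j$ by
$$(T_jx)_i=\begin{cases}(1-(n-1)\delta)\,x_j+\delta\sum_{l\ne j}x_l,& i=j,\\ x_j,& i\to j,\\ (1-\delta)\,x_j+\delta x_i,&\text{otherwise.}\end{cases}\tag{7}$$
Its graph is the star centered at $j$, and $T_j\in\mathcal W(\mathcal D,\delta)$.

For three linearly ranked agents, apply $T_2,T_1,T_3,T_1,T_2,T_1$ in turn to $e_1$. The support counts in binary,
$$\{1\},\ \{2\},\ \{1,2\},\ \{3\},\ \{1,3\},\ \{2,3\},\ \{1,2,3\},$$
and the final vector is $\delta^6(6,4,2)^\top$.

These matrices also separate Theorem 1 from the criteria in [8], [9]. Take the linear ranking with $n\ge3$. The only arc common to $T_1,\dots,T_n$ is the loop at $n$, so there is no spanning aperiodic core in the sense of [9]. Balanced asymmetry [8] requires a constant $M$ such that
$$\sum_{i\in S_1,\,j\notin S_2}w_{ij}\le M\sum_{i\notin S_1,\,j\in S_2}w_{ij}\qquad\text{whenever }|S_1|=|S_2|.$$
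For $T_n$, $S_1=V\setminus\{1,2\}$ and $S_2=V\setminus\{1,n\}$, the left side is positive and the right side is zero.

## V. Conclusions

In the bidirectional criterion of [1], self-confidence can be replaced by deference along a digraph exactly when that digraph is acyclic. The number of its paths determines the worst-case exponents of social power and total disagreement, the latter also for signed networks. We have not classified all maximal admissible families. We also do not claim that the constant $q$ in (4), or the exponent for the equation in Theorem 3, is optimal.

## Appendix: Proofs of Theorems 1–4

In Lemmas 1–4, $\mathcal D$ is acyclic and Assumptions 1 and 2 hold. For $u\in(0,1)$, put
$$\Gamma_t(S,u)=\{i:\ (W(t)\mathbf 1_S)_i\ge u\}.$$
Under self-confidence this set contains $S$ for small $u$. The following lemma is our substitute for that inclusion.

**Lemma 1.** *If $u\le\gamma$ and $S'=\Gamma_t(S,u)$, then either $S'=S$ or $p(S')\ge p(S)+1$.*

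*Proof.* Let $i\in S\setminus S'$. Then $(W(t)\mathbf 1_S)_i<\gamma$, so $w_{ii}(t)<\gamma$. Hence $i$ has a superior $j$ with $w_{ij}(t)\ge\gamma$ and $w_{ji}(t)\ge\gamma$. The first inequality forces $j\notin S$, and the second gives $j\in S'$. Every agent that leaves is thus a subordinate of an agent that enters. By (3),
$$p(S\setminus S')\le\sum_{j\in S'\setminus S}(p_j-1).$$
Therefore $p(S')\ge p(S)+|S'\setminus S|$. If no agent enters, then none leaves. ∎

Let $U_0,U_1,\dots$ be independent and uniform on $(0,1)$. The *evolving set* [13] started from $S_k=S$ is defined by $S_{t+1}=\Gamma_t(S_t,U_t)$. The sets $\emptyset$ and $V$ are absorbing. Since $\Pr(i\in S_{t+1}\mid S_t)=(W(t)\mathbf 1_{S_t})_i$, we have
$$\mathbb E\,\mathbf 1_{S_m}=\Phi(m,k)\mathbf 1_S .\tag{8}$$

We treat two settings together.

* **(G)** For a general sequence, step $t$ is a *move* if $S_{t+1}\ne S_t$, and $q$ is given by (4).
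* **(W)** For a sequence in $\mathcal W(\mathcal D,\delta)$, step $t$ is a *move* if $a_{S_t}(t)>0$, and $q=\gamma=\delta$.

In both settings the set changes only at moves. In (W) this holds because $a_S(t)=0$ implies $b_S(t)=0$, and hence $W(t)\mathbf 1_S=\mathbf 1_S$. No moves occur at $\emptyset$ or $V$. A move is *rising* if $p(S_{t+1})>p(S_t)$.

**Lemma 2.** *From any $S_k=S$, with probability at least $q$ either no move occurs or the first move is rising.*

*Proof.* In (W), let $t\ge k$ be the first time with $a_S(t)>0$. If there is none, no move occurs. Otherwise $S_t=S$, and on the event $U_t\le\delta$ some agent enters the set. By Lemma 1 this move is rising.

In (G), we may assume $S\ne\emptyset,V$. For $t\ge k$ define the disjoint events
$$R_t=\{p(\Gamma_t(S,U_t))>p(S)\},\qquad B_t=\{\Gamma_t(S,U_t)\ne S\}\setminus R_t .$$
They depend on $U_t$ alone. On $B_t$ some agent leaves $S$, and $U_t>\gamma$ by Lemma 1. The same lemma shows that $R_t$ occurs if $U_t\le\min\{\gamma,\max_{i\notin S}(W(t)\mathbf 1_S)_i\}$. Consequently,
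$$\Pr(B_t)\le\min\{b_S(t),\,1-\gamma\},\qquad \Pr(R_t)\ge\gamma\,a_S(t)/n .$$
Concavity of the logarithm gives $1-y\ge\gamma^{y/(1-\gamma)}\ge\gamma^{2y}$ for $0\le y\le1-\gamma$. Hence $1-\Pr(B_t)\ge\gamma^{2b_S(t)}$.

Let $m$ be the first time with $\sum_{t=k}^m a_S(t)\ge1/K$. If there is none, Assumption 2 gives $\sum_{t\ge k}b_S(t)\le1+\beta$. Then, with probability at least $\gamma^{2\beta+2}\ge q$, no $B_t$ ever occurs, which suffices.

Otherwise $\sum_{t=k}^{m-1}b_S(t)\le1+\beta$. So none of $B_k,\dots,B_m$ occurs with probability at least $\gamma^{2\beta+2}\cdot\gamma$. Conditionally on this event, $R_k,\dots,R_m$ are independent and their probabilities are no smaller than before. At least one of them then occurs with conditional probability at least
$$1-e^{-\gamma/(Kn)}\ge\frac{\gamma}{2Kn}.$$
In that case the first move is rising. The product of the two bounds is $q$. ∎

**Lemma 3.** *Start from $S_k=S\ne\emptyset$. With probability at least $q^{P-p(S)}$, all moves are rising. If $N$ is the number of moves and $\sigma$ is the probability that the set never becomes empty, then*
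$$\sigma\ge q^{P-1},\qquad \mathbb EN\le(P+1)\,q^{-(P-1)}\,\sigma .$$

*Proof.* We prove the first claim by induction on $P-p(S)$, for all starting times at once. It is trivial for $S=V$. Otherwise the event of Lemma 2 has probability at least $q$. On this event, either there are no moves, or the first move leads to a set of larger potential. By the Markov property and induction, all later moves are then rising with probability at least $q^{P-p(S)-1}$. This proves the claim and the bound on $\sigma$.

Let $N'$ count the moves that end in a nonempty set, so that $N\le N'+1$. Let $N''$ count those of them after which all moves are rising. The Markov property and the first claim give $\mathbb EN''\ge q^{P-1}\,\mathbb EN'$.

The first move counted by $N''$ is followed by at most $P-1$ moves, so $N''\le P$. Moreover, if $N''>0$, the set never becomes empty. Hence $\mathbb EN''\le P\sigma$, and
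$$\mathbb EN\le1+Pq^{-(P-1)}\sigma\le(P+1)q^{-(P-1)}\sigma .\qquad∎$$

The factor $\sigma$ in this bound is what makes the exponent in the next lemma sharp.

**Lemma 4.** *Let $x$ solve (1) with values in $[0,1]^n$. Put $\Delta(0)=\mathbf 1-x(0)$ and $\Delta(k+1)=W(k)x(k)-x(k+1)$. Let $\nu_k$ be seminorms on $\mathbb R^n$ such that*
$$\nu_k(\mathbf 1_S)\le\Pr(\text{step }k\text{ is a move}\mid S_k=S)\quad\text{for all }S\subseteq V.$$
*Then*
$$\sum_k\|\Delta(k)\|_1\le n\,q^{-(P-1)},\qquad \sum_k\nu_k(x(k))\le n(P+1)\,q^{-(P-1)} .$$

*Proof.* We have $\Delta(s)\ge0$ and
$$\mathbf 1-x(k)=\sum_{s\le k}\sum_i\Delta_i(s)\,\Phi(k,s)e_i .\tag{9}$$
Let $\sigma_{s,i}$ and $N_{s,i}$ refer to the evolving set started from $S_s=\{i\}$. By (8), $\mathbf 1^\top\Phi(k,s)e_i=\mathbb E|S_k|\ge\sigma_{s,i}$. Summing the coordinates in (9) and letting $k\to\infty$, we obtain
$$\sum_{s,i}\Delta_i(s)\,\sigma_{s,i}\le n.\tag{10}$$
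Together with $\sigma_{s,i}\ge q^{P-1}$, this gives the first bound.

By (8) and Jensen's inequality,
$$\sum_{k\ge s}\nu_k(\Phi(k,s)e_i)\le\sum_{k\ge s}\mathbb E\,\nu_k(\mathbf 1_{S_k})\le\mathbb EN_{s,i}.$$
The hypothesis with $S=V$ gives $\nu_k(\mathbf 1)=0$. Hence (9) yields $\sum_k\nu_k(x(k))\le\sum_{s,i}\Delta_i(s)\,\mathbb EN_{s,i}$. Lemma 3 and (10) finish the proof. ∎

### A. Proof of Theorem 1

*Sufficiency.* Shifts by multiples of $\mathbf 1$ and positive scalings preserve (1), so a bounded solution may be taken in $[0,1]^n$. In setting (G), put
$$\nu_k(x)=\frac1n\sum_{i,j}w_{ij}(k)|x_i-x_j| .$$
Then $n\nu_k(\mathbf 1_S)=a_S(k)+b_S(k)$ is the expected number of agents that enter or leave $S$ at step $k$. This is at most $n$ times the probability of a move, so Lemma 4 applies. Since
$$\|x(k+1)-x(k)\|_1\le n\nu_k(x(k))+\|\Delta(k+1)\|_1,$$
we obtain (4), and $x(k)$ converges.

We also have $\sum_kw_{ij}(k)|x_i(k)-x_j(k)|<\infty$. The limits of $x_i$ and $x_j$ therefore agree whenever $\sum_kw_{ij}(k)=\infty$. Under Assumption 3, all the limits agree.

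*Necessity.* This part uses neither $\mathcal D$ nor Assumption 1. For $v\ge0$, let the *pulse* $(k,v)$ be the sequence equal to $0$ at times $m<k$ and to $-\Phi(m,k)v$ at times $m\ge k$. Pulses, and sums of pulses with distinct starting times, solve (1).

Suppose (1) is dichotomic. Then all pulses converge, so $\Phi(\infty,k)=\lim_m\Phi(m,k)$ exists. The probability vectors $\pi(k)^\top=\frac1n\mathbf 1^\top\Phi(\infty,k)$ satisfy $\pi(k)^\top=\pi(k+1)^\top W(k)$.

We claim that $\liminf_k\min_i\pi_i(k)>0$. If not, choose agents $i_r$ and times $1\le k_1<k_2<\dots$ inductively so that $n\pi_{i_r}(k_r)<2^{-r-1}$ and
$$\|\Phi(m,k_r)e_{i_r}\|_\infty\le2^{-r-1}\quad\text{for all }m\ge k_{r+1}-1 .$$
The sum $x$ of the pulses $(k_r,e_{i_r})$ satisfies $\|x(m)\|_\infty\le3/2$ for all $m$. But $\|x(k_r-1)\|_\infty\le1/2$ and $\|x(k_r)\|_\infty\ge1$, which contradicts dichotomy.

Thus $\pi(t)\ge\varepsilon\mathbf 1$ for all $t\ge k_*$, with some $\varepsilon>0$ and $k_*$. Reciprocity now follows by telescoping (cf. [7, Proposition 2]). For $t\ge k_*$,
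$$(\pi(t)-\pi(t+1))^\top\mathbf 1_S=\pi(t+1)^\top(W(t)\mathbf 1_S-\mathbf 1_S)\le a_S(t)-\varepsilon\,b_S(t).$$
The left side sums to at least $-1$ over any interval. Hence Assumption 2 holds with $K=1/\varepsilon$ and $\beta=1/\varepsilon+nk_*$.

Finally, let Assumption 2 hold and Assumption 3 fail. Some $S\ne\emptyset,V$ then has $\sum_ta_S(t)<\infty$, and hence $\sum_tb_S(t)<\infty$. For large $k$ and all $m\ge k$,
$$\|\Phi(m,k)\mathbf 1_S-\mathbf 1_S\|_\infty\le\sum_{t\ge k}\big(a_S(t)+b_S(t)\big)\le\tfrac14 .$$
So the pulse $(k,\mathbf 1_S)$ does not approach consensus. ∎

### B. The estimates in Theorem 3 and Proposition 1

We use a standard observation (cf. [10] and [9, Lemma 22]). Suppose that the nonzero weights are at least $\delta$ and that $a_S(t)=0$ always implies $b_S(t)=0$. Let $Z_t$ be the support of $\Phi(t,k)e_i$ and, when this is nonempty, let $\mu_t$ be the least nonzero entry.

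If $Z_{t+1}\ne\emptyset$, then $\mu_{t+1}\ge\delta\mu_t$. If moreover $Z_{t+1}=Z_t$, then $a_{Z_t}(t)=0$, so $b_{Z_t}(t)=0$ and $\mu_{t+1}\ge\mu_t$. Hence $\mu_t\ge\delta^r$, where $r$ is the number of changes of the support up to time $t$.

*Theorem 3, statement 1.* Here $Z_{t+1}=\Gamma_t(Z_t,\delta)$. By Lemma 1, the support is never empty and changes at most $P-p_i$ times.

*Proposition 1.* Each constant sequence in $\mathcal W$ satisfies Assumption 2, by the necessity proof above. Thus $a_S=0$ implies $b_S=0$ for each matrix of $\mathcal W$. Also,
$$-\mathbf 1_{Z_{t+1}}\le-W(t)\mathbf 1_{Z_t}.$$
If the support left a set and later returned to it, repeating that block of matrices would give a nonconstant periodic solution of (1). This is excluded by dichotomy. There are $2^n-1$ nonempty sets, so a nonzero column has undergone at most $2^n-2$ changes.

*Theorem 3, upper bound in (5).* Apply Lemma 4 in setting (W) with $\nu_k(x)=\max\{|x_i-x_j|:w_{ij}(k)>0\}$. Indeed, $\nu_k(\mathbf 1_S)$ equals $1$ if $a_S(k)>0$, and $0$ otherwise.

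*Theorem 3, statement 3.* Keep the same setting and seminorms, and put $h=\lfloor P/2\rfloor$. Almost surely, $V\setminus S_t$ is the evolving set driven by $1-U_t$. By bidirectionality it has the same moves as $S_t$.

One of the sets $S$ and $V\setminus S$ has potential at least $P-h$. By Lemma 3, from any state and time, at most $h$ further moves occur with probability at least $\delta^h$. The strong Markov property gives $\Pr(N>rh)\le(1-\delta^h)^r$, and so $\mathbb EN\le h\delta^{-h}$.

By (8) and Jensen's inequality, the required bound holds when $x(0)=\mathbf 1_S$. It extends to $[0,1]^n$ by convexity. ∎

### C. The examples in Theorems 2–4

Formula (7) shows that if $z\ge0$ and $z_j=0$, then:

* **(a)** $\mathbf 1^\top T_jz\le2\delta\,\mathbf 1^\top z$;
* **(b)** $(T_jz)_l=0$ for every subordinate $l$ of $j$;
* **(c)** $(T_jz)_l=0$ for every $l\ne j$ with $z_l=0$.

A word $j_1j_2\dots$ acts on a vector by applying $T_{j_1}$, then $T_{j_2}$, and so on. Call the word *legal* for $z$ if each letter $j$ is applied to a vector whose $j$th coordinate is zero.

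**Lemma 5.** *If $\mathcal D$ is acyclic, then for every $i$ some word of length $P-p_i$ is legal for $e_i$.*

*Proof.* Number the agents so that $l\to j$ implies $l<j$. Define recursively
$$\omega_j=j\,\omega_{l_1}\cdots\omega_{l_r},$$
where $l_1<\dots<l_r$ are the subordinates of $j$. By (3), $\omega_j$ has length $p_j$. All its letters are at most $j$.

We show by induction on $j$ that $\omega_j$ is legal for every $z\ge0$ with $z_j=0$. The first letter is legal, and by (b) it makes the coordinates $l_1,\dots,l_r$ zero. Suppose that $\omega_{l_1},\dots,\omega_{l_{s-1}}$ have then been applied legally. Their letters are less than $l_s$, so coordinate $l_s$ is still zero by (c). Hence $\omega_{l_s}$ is legal by the induction hypothesis.

Now apply the words $\omega_j$ with $j\ne i$ to $e_i$, in increasing order of $j$. All letters preceding the block $\omega_j$ are less than $j$, so by (c) coordinate $j$ is zero when this block starts. The whole word is therefore legal, and its length is $P-p_i$. ∎

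By (a), the corresponding product has $i$th column sum at most $(2\delta)^{P-p_i}$. This completes statement 1 of Theorem 3.

Next we introduce a negative arc. Given $i$, choose $j\ne i$. Let $A_i$ be the matrix $T_j$ with its $i$th row replaced by $\frac12(e_i-e_j)^\top$. Then $|A_i|\in\mathcal W(\mathcal D,\delta)$, and its graph is a spanning star.

**Lemma 6.** *Let $c\mathbf 1\le\xi\le\mathbf 1$ with $c\ge2/3$, and let $\Psi$ be a stochastic matrix with $\Psi e_i\le\eta\mathbf 1$. Then*
$$|(A_i\xi)_l|-|(A_i\xi)_i|\ge\tfrac12\quad(l\ne i),\qquad (c-\eta)\mathbf 1\le\Psi A_i\xi\le\mathbf 1 .$$

*Proof.* The coordinates $l\ne i$ of $A_i\xi$ lie in $[c,1]$, and $|(A_i\xi)_i|\le(1-c)/2$. The gap is therefore at least $(3c-1)/2\ge1/2$. Also $c\mathbf 1-e_i\le A_i\xi\le\mathbf 1$, and multiplying by $\Psi$ gives the second claim. ∎

*Theorem 4, statement 3, and the lower bound in (5).* Choose an agent $i$ without subordinates, so that $p_i=1$. Let one period consist of $A_i$ followed by the $P-1$ matrices of Lemma 5. Put $\eta=(2\delta)^{P-1}$ and $\xi(0)=\mathbf 1$.

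By Lemma 6 and induction, $(1-r\eta)\mathbf 1\le\xi(rP)\le\mathbf 1$ for all integers $0\le r\le1/(3\eta)$. The stated gap then occurs at each time $rP+1$, and there are at least $1/(3\eta)$ such times. At each of them agent $i$ has a neighbor, since the graph is a spanning star. Hence the solution $x=|\xi|$ of (1), which stays in $[0,1]^n$, has $\mathcal E(x)\ge1/(6\eta)$. This completes Theorem 3.

*Theorem 2 and Theorem 4, statements 1 and 2.* The positive statements follow from Theorem 1. For statement 2 of Theorem 2, note that if $W_*$ obeys (2), the enlarged set lies in $\mathcal W(\mathcal D,\delta')$ for some $0<\delta'\le\delta$.

In each negative case we find an agent $i$ and a product $\Psi$ from the given set such that $\Psi e_i=\theta e_i$ with $0\le\theta<1$.

* Suppose $\mathcal D$ has a cycle $i=i_0\to i_1\to\dots\to i_L=i$. By (7), $T_{i_{s+1}}e_{i_s}=\delta e_{i_{s+1}}$. Take $\Psi=T_{i_L}\cdots T_{i_1}$ and $\theta=\delta^L$.
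* Suppose $\mathcal D$ is the linear ranking and $W_*$ breaks (2) at agent $i$. By bidirectionality, $W_*e_i$ is supported on $\{1,\dots,i-1\}$, the set of subordinates of $i$. Take $\Psi=T_iW_*$. Then $\theta=\delta\,\mathbf 1^\top W_*e_i\le(n-1)\delta<1$.

Choose integers $m_r\ge1$ with $\theta^{m_r}\le2^{-r}/3$. Starting from $\xi(0)=\mathbf 1$, apply $A_i$ and then the factors of $\Psi^{m_r}$, for $r=1,2,\dots$. Assumption 3 holds because $|A_i|$ occurs infinitely often.

By Lemma 6, every round starts with $\frac23\mathbf 1\le\xi\le\mathbf 1$ and produces a gap of at least $1/2$ between the moduli. Thus modulus consensus fails, and the bounded solution $|\xi|$ shows that (1) is not consensus dichotomic. ∎

### D. Proof of Corollary 1

In the proof of Lemma 1, use the superior assigned to each leaving agent. Each entering agent $j$ then accounts for at most $d$ leaving subordinates, whose modified weights sum to at most $p_j-1$. So Lemma 1 holds with the modified weights. The subsequent estimates use only this lemma and the fact that the $p_j$ are positive integers.

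For the examples, keep in $\mathcal D$ only the arcs into each $j$ that contribute to the modified sum. The modified weights are the path counts of this subgraph. The matrices $T_j$ and $|A_i|$ built from the subgraph belong to the subclass, so the constructions of Appendix C apply unchanged. ∎
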